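# The price of local maximization in decentralized composite nonconvex strongly-concave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual consensus in a decentralized nonconvex strongly-concave (NCSC) minimax problem can be replaced by a multiplier, so that every agent maximizes on its own. Xu showed that the resulting method, D-GDMax, solves the reformulated problem in $O(\varepsilon^{-2})$ iterations. For the original problem with a nonsmooth dual regularizer he obtained only $O(\kappa^3\varepsilon^{-4})$, and he conjectured that the loss comes from the analysis. We disprove the conjecture and determine the optimal complexity of the whole approach. We consider all randomized methods that access the dual variable through local maximization or local proximal gradient steps. Their optimal dimension-free complexity is $\Theta(\sqrt\kappa\,\varepsilon^{-5/2})$ when the heterogeneity of the agents is bounded, and $\Theta(\sqrt\kappa\,\varepsilon^{-3})$ when it is bounded only at the initial point. The bounds match up to absolute constants. The lower bounds hold with free communication and one publicly known constraint. If dual gradients may also be exchanged, a variant of our algorithm needs only $O(\sqrt\kappa\,\varepsilon^{-2})$ iterations.

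**Keywords:** composite minimax problem, nonconvex strongly-concave, dual decomposition, lower complexity bound.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}}\ f(x,y)+g(x)-h(y),\qquad f=\frac1m\sum_{i=1}^m f_i. \tag{1.1}$$

Agent $i$ of a connected network owns $f_i$, which is $L$-smooth and $\mu$-strongly concave in $y$. The closed convex functions $g$ and $h$ are known to all agents. Let $\kappa=L/\mu$, let $p(x)=\max_y\{f(x,y)-h(y)\}$ with maximizer $y^*(x)$, and let $\psi=p+g$. The task is to find an $\varepsilon$-stationary point of $\psi$.

Xu [17] proposed to dualize the consensus constraint on $y$. Each agent then receives a price and computes its own best response, without coordination. This raises the question of how fast (1.1) can be solved from such responses. With one agent, a best response gives $\nabla p$ exactly, and $O(\varepsilon^{-2})$ responses suffice. We show that the exponent changes as soon as there are two agents.

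### 1.1. Existing methods and lower bounds

D-GDMax [17] finds an $\varepsilon$-stationary point of the dualized problem in $O(\kappa\varepsilon^{-2})$ iterations. For (1.1), this gives $O(\kappa^2\varepsilon^{-2})$ if $h$ is smooth and $O(\kappa^3\varepsilon^{-4})$ if $h$ has bounded subgradients. It gives no rate if $h$ encodes a constraint. Remark 3.4 of [17] conjectures that the $\varepsilon^{-4}$ bound is due to a non-tight analysis. The method VRLM [10] uses the same reformulation with local proximal gradient steps. Its guarantee transfers to (1.1) when $h$ is smooth or a quadratic-growth condition holds.

Other methods exchange $y$-gradients. For example, DREAM [5] handles a constraint on $y$ in $\tilde O(\kappa^2\varepsilon^{-2})$ rounds. The centralized first-order complexity is $\tilde\Theta(\sqrt\kappa\,\varepsilon^{-2})$ [8, 9, 19], also for arbitrary randomized methods [16]. Centralized lower bounds therefore cannot explain an exponent above two.

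In smooth strongly convex optimization, methods based on local optimization attain the optimal communication rate [12]. With a common nonsmooth term, methods that communicate before the proximal step converge linearly [1, 2]. Drawbacks of averaging after the proximal step were observed in [18]. The lower bounds closest to ours [1, 3, 15] give the agents *different* nonsmooth terms, which is excluded in (1.1).

### 1.2. Contributions

We call a method *response-based* if it accesses the dual variable through local maximization or local proximal gradient steps (Definition 2.1). The class contains every first-order method on the reformulation of [17]. We measure heterogeneity by

$$\sigma(x)^2=\frac1m\sum_{i=1}^m\big\|\nabla_yf_i(x,y^*(x))-\nabla_yf(x,y^*(x))\big\|^2 .$$

Let $\Delta<\infty$ and $\zeta\in(0,\infty]$ satisfy

$$\psi(x^0)-\min\psi+\sigma(x^0)^2/L\le\Delta,\qquad \sigma(x)\le\zeta\quad\text{for all }x\in\operatorname{dom}g, \tag{1.2}$$

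and put $T_\varepsilon=L\Delta/\varepsilon^2$. Our *first* and main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $T_\varepsilon\ge\kappa\ge C$ and $\zeta\ge C\varepsilon$. Over all problems satisfying Assumption 1 and (1.2), the optimal number of iterations in which a response-based method finds an $\varepsilon$-stationary point in expectation is*

$$\Theta\Big(\sqrt\kappa\;T_\varepsilon\,\sqrt{\min\{\zeta/\varepsilon,\;T_\varepsilon\}}\Big).$$

*Second*, we disprove the conjecture of [17]. D-GDMax can need $\Omega(\kappa^3\varepsilon^{-4})$ iterations with two agents and $n_1=n_2=2$.

*Third*, one algorithm gives all the new upper bounds in Table 1. Its three versions differ in a single line. The last version shows that the exponents $5/2$ and $3$ are caused by the way the dual variable is accessed.

**Table 1.** Iterations for $\varepsilon$-stationarity of (1.1), for small $\varepsilon$.

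| Method | Conditions | Iterations | Source |
|---|---|---|---|
| D-GDMax | $h$ Lipschitz | $O(\kappa^3\varepsilon^{-4})$ | [17] |
| D-GDMax | $h$ Lipschitz | $\Omega(\kappa^3\varepsilon^{-4})$ | Theorem 4.7 |
| Algorithm 1 (B), response-based | $h$ Lipschitz | $O(\sqrt\kappa\,\varepsilon^{-5/2})$ | Theorem 3.4 |
| Optimal response-based method | any $h$, $\zeta<\infty$ | $\Theta(\sqrt\kappa\,\varepsilon^{-5/2})$ | Theorem 1.1 |
| Optimal response-based method | any $h$, $\zeta=\infty$ | $\Theta(\sqrt\kappa\,\varepsilon^{-3})$ | Theorem 1.1 |
| Algorithm 1 (C), with $y$-gradients | any $h$ | $O(\sqrt\kappa\,\varepsilon^{-2})$ | Theorem 3.4 |

### 1.3. Notation

We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\operatorname{prox}_r(x)=\arg\min_u\{r(u)+\frac12\|u-x\|^2\}$. The letter $C$ denotes absolute constants. For $U=(u_1,\dots,u_m)$ we use the Euclidean norm $\|U\|^2=\frac1m\sum_i\|u_i\|^2$. Let $\mathcal U=\{U:\sum_iu_i=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$, which subtracts the mean.

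### 1.4. Outline

Section 2 defines the method class and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2. Decentralized formulation and proposed algorithm

For $U\in\mathcal U$ define

$$P(x,U)=\frac1m\sum_{i=1}^m\max_y\big\{f_i(x,y)-h(y)-L\langle u_i,y\rangle\big\}, \tag{2.1}$$

and let $y_i(x,U)$ be the $i$-th maximizer. This is the function $P$ of [17] after the substitution $U=\frac{\sqrt m}{2}(W-I)^\top\Lambda$, where $W$ is the mixing matrix and $\Lambda$ the multiplier used there.

**Definition 2.1.** A *response-based method* knows $g$, $h$, the problem parameters and a starting point $(x^0,y^0)\in\operatorname{dom}g\times\operatorname{dom}h$. It may use randomness, unlimited computation and unlimited communication. In one iteration it chooses, for each agent $i$, a point $x\in\operatorname{dom}g$ and a price $\pi\in\mathbb R^{n_2}$, and obtains one of the following responses.

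- **(R1)** The maximizer of $f_i(x,y)-h(y)-\langle\pi,y\rangle-\frac\beta2\|y\|^2$, for a chosen $\beta\in[0,\bar\beta]$.
- **(R2)** The result of any chosen number of steps $y\leftarrow\operatorname{prox}_{\eta h}\big(y+\eta(\nabla_yf_i(x,y)-\pi)\big)$ from any chosen point, for a chosen $\eta\in[1/\bar\beta,1/\mu]$.

Each agent may then evaluate $f_i$ and $\nabla_xf_i$ at one point $(x',y')$, where $x'\in\operatorname{dom}g$ and $y'$ lies in the convex hull of $y^0$ and all responses so far. The number $\bar\beta<\infty$ may depend arbitrarily on $m,L,\mu,\Delta,\zeta,\varepsilon$, but not on $h$ or the dimensions.

The class contains D-GDMax with exact maximization and VRLM with exact gradients. When $x$ is absent, it contains dual ascent, decentralized ADMM and PG-EXTRA [13]. Some bound $\bar\beta$ is necessary, because an arbitrarily short projected step from an interior point reveals the gradient itself.

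Since $h$ is shared, there is an explicit optimal multiplier, familiar as the control variate of [6]. We denote it by $U^\circ$ and its computable approximation by $\Gamma$:

$$U^\circ(x)=\tfrac1L\,\Pi\big(\nabla_yf_i(x,y^*(x))\big)_{i},\qquad \Gamma(x,U)=\tfrac1L\,\Pi\big(\nabla_yf_i(x,y_i(x,U))\big)_{i}.$$

Note that $\sigma(x)=L\|U^\circ(x)\|$. A response-based method has no direct access to either map. Our algorithm tracks $U^\circ$ instead.

Let $\ell=5L\kappa$. For $c\in\operatorname{dom}g$ put $F_c(x,U)=P(x,U)+L\|x-c\|^2$ and $\Psi_c=F_c+g$. The subroutine $\mathrm{APG}(c,V,J)$ is the accelerated proximal gradient method in the form of [14]. It sets $z_0=v_0=(c,V)$ and, for $j=0,\dots,J-1$ and $\alpha_j=2/(j+2)$, computes

$$w_j=(1-\alpha_j)z_j+\alpha_jv_j,\qquad v_{j+1}=\operatorname{prox}_{g/(\alpha_j\ell)}\Big(v_j-\frac{\nabla F_c(w_j)}{\alpha_j\ell}\Big),\qquad z_{j+1}=(1-\alpha_j)z_j+\alpha_jv_{j+1}.$$

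The proximal mapping acts on the $x$-block only. The subroutine returns $z_J$ and the multiplier block of $v_J$.

**Algorithm 1 (accelerated multiplier tracking).**

1. Choose a version and set $\varrho=\zeta$ in (A), $\varrho=M$ in (B), or $\varrho=0$ in (C). Version (B) requires all subgradients of $h$ to have norm at most $M$.
2. Set $K=\lceil T_\varepsilon\rceil$, $B=\min\{K,\max\{1,\varrho/\varepsilon\}\}$ and $V^0=0$.
3. For $k=0,\dots,K-1$:
   - Compute $\big((x^{k+1},U^{k+1}),\tilde V^{k+1}\big)=\mathrm{APG}\big(x^k,V^k,\lceil45\sqrt{\kappa B}\,\rceil\big)$.
   - Let $V^{k+1}$ be the projection of $\tilde V^{k+1}$ onto the ball in $\mathcal U$ of radius $\varrho/L$ centered at (A) $0$, (B) $U^{k+1}$, or (C) $\Gamma(x^{k+1},U^{k+1})$.
4. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$. Output the $x$-block $x^{\rm out}$ of the point returned by $\mathrm{APG}(x^\tau,V^\tau,\lceil4\kappa B\rceil)$.

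We count each APG step as one iteration. It uses one local maximization and one $x$-gradient per agent, as in D-GDMax, so versions (A) and (B) are response-based. It also uses $O(1)$ network averages. These can be computed exactly on a spanning tree, in a number of rounds proportional to the diameter.

Passing the auxiliary APG point between subproblems is borrowed from gradient sliding [7]. Refining one randomly selected proximal subproblem appears in [16, 20]. The comparison with a moving target is in the spirit of [21].

## 3. Convergence analysis

### 3.1. Assumptions

**Assumption 1.** The functions $g,h$ are proper, closed and convex, and $\psi$ attains its minimum $\psi^*$. Each $f_i$ is continuously differentiable, and it is $L$-smooth on an open set containing $\operatorname{dom}g\times\operatorname{dom}h$. For $x\in\operatorname{dom}g$, the function $f_i(x,\cdot)$ is $\mu$-strongly concave and $L$-smooth on $\mathbb R^{n_2}$.

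The last condition is slightly stronger than in [17], where it is required only on $\operatorname{dom}h$. All our hard instances satisfy it.

Let $\mathcal G(x)=\ell\big(x-\operatorname{prox}_{g/\ell}(x-\nabla p(x)/\ell)\big)$. A random point $x$ is *$\varepsilon$-stationary in expectation* if $\mathbb E\|\mathcal G(x)\|\le\varepsilon$. For $g=0$ we have $\mathcal G=\nabla p$.

**Roadmap of analysis.** The function $P(x,\cdot)$ may be almost flat, so we cannot expect the multiplier error to contract. We show instead that the movement of $U^\circ$ is controlled by the decrease of $\psi$. The multiplier errors of successive subproblems then nearly telescope.

### 3.2. Preparatory results

The first lemma is essentially contained in [17].

**Lemma 3.1.** *The function $F_c$ is convex and $\ell$-smooth on $\operatorname{dom}g\times\mathcal U$, and $p+L\|\cdot-c\|^2$ is $\ell$-smooth on $\operatorname{dom}g$. Moreover,*

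$$y_i(x,U^\circ(x))=y^*(x)\ \text{ for all } i,\qquad p(x)=P(x,U^\circ(x))\le P(x,U).$$

*Proof.* For fixed $y\in\operatorname{dom}h$, the function $f_i(x,y)+L\|x-c\|^2-L\langle u_i,y\rangle$ is convex in $(x,u_i)$. Hence $F_c$ is convex. Danskin's theorem gives

$$\nabla P=\Big(\tfrac1m\textstyle\sum_i\nabla_xf_i(x,y_i),\ -L\,\Pi(y_i)_i\Big).$$

By strong concavity, the maximizers at two points satisfy $\|y_i-y_i'\|\le\kappa(\|x-x'\|+\|u_i-u_i'\|)$. Thus $\nabla P$ is $L\sqrt{1+4\kappa^2}$-Lipschitz. The same argument applies to $p$, and $\sqrt{1+4\kappa^2}+2\le5\kappa$.

At $y=y^*(x)$ we have $\nabla_yf_i-Lu_i^\circ=\nabla_yf\in\partial h(y)$. So $y^*(x)$ is the response of every agent to $U^\circ(x)$. Using $y^*(x)$ as a candidate in (2.1) gives $P\ge p$. ∎

Let $\hat x$ be the minimizer of the strongly convex function $\psi+L\|\cdot-c\|^2$, and let $\hat U=U^\circ(\hat x)$. Then $(\hat x,\hat U)$ minimizes $\Psi_c$. Define

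$$E_c(x,U)=\big(\Psi_c(x,U)-\Psi_c(\hat x,\hat U)\big)/L .$$

The next lemma loses no factor of $\kappa$, which is needed for the sharp rate.

**Lemma 3.2.** *For $x\in\operatorname{dom}g$ and $U\in\mathcal U$,*

$$\|x-\hat x\|^2\le2E_c(x,U),\qquad\|\Gamma(x,U)-\hat U\|^2\le4E_c(x,U),\qquad\|U^\circ(x)-\hat U\|^2\le4E_c(x,U).$$

*Proof.* Write $y_i=y_i(x,U)$, $\hat y=y^*(\hat x)$ and $\delta_i=\|\nabla_yf_i(x,y_i)-\nabla_yf_i(x,\hat y)\|/L$. Let $\delta^2=\frac1m\sum_i\delta_i^2$. Concavity and smoothness [11, Theorem 2.1.5] give the first inequality below, and optimality of $y_i$ gives the second:

$$f_i(x,\hat y)\le f_i(x,y_i)+\langle\nabla_yf_i(x,y_i),\hat y-y_i\rangle-\tfrac L2\delta_i^2,$$

$$h(\hat y)\ge h(y_i)+\langle\nabla_yf_i(x,y_i)-Lu_i,\hat y-y_i\rangle .$$

Subtracting and averaging yields $P(x,U)\ge f(x,\hat y)-h(\hat y)+\frac L2\delta^2$.

The function $f(\cdot,\hat y)-h(\hat y)+g+L\|\cdot-c\|^2$ is $L$-strongly convex. Since $\nabla p(\hat x)=\nabla_xf(\hat x,\hat y)$, it is minimized at $\hat x$, with value $\Psi_c(\hat x,\hat U)$. Therefore

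$$2E_c(x,U)\ge\|x-\hat x\|^2+\delta^2 .$$

Together with $\|\Gamma(x,U)-\hat U\|\le\delta+\|x-\hat x\|$, this proves the first two claims. For the third, use $\Gamma(x,U^\circ(x))=U^\circ(x)$ and $E_c(x,U^\circ(x))\le E_c(x,U)$. ∎

**Lemma 3.3.** *If $(z,\tilde V)=\mathrm{APG}(c,V,J)$, then*

$$\frac{(J+1)^2}{10\kappa}E_c(z)+\|\tilde V-\hat U\|^2\le\|c-\hat x\|^2+\|V-\hat U\|^2 .$$

*Proof.* This is the standard estimate [14]. Let $\hat z=(\hat x,\hat U)$. Let $\mathcal L_j$ be $g$ plus the linearization of $F_c$ at $w_j$, so that $\mathcal L_j\le\Psi_c$. Since $z_{j+1}-w_j=\alpha_j(v_{j+1}-v_j)$, smoothness and convexity give

$$\Psi_c(z_{j+1})\le(1-\alpha_j)\Psi_c(z_j)+\alpha_j\Big[\mathcal L_j(v_{j+1})+\tfrac{\alpha_j\ell}2\|v_{j+1}-v_j\|^2\Big].$$

By optimality of $v_{j+1}$, the bracket is at most $\Psi_c(\hat z)+\frac{\alpha_j\ell}2(\|v_j-\hat z\|^2-\|v_{j+1}-\hat z\|^2)$. Subtract $\Psi_c(\hat z)$, divide by $\alpha_j^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. ∎

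### 3.3. Complexity results

**Theorem 3.4.** *Let Assumption 1 and (1.2) hold, and let $T_\varepsilon\ge1$. Each version of Algorithm 1 uses $O(\sqrt{\kappa B}\,T_\varepsilon+\kappa B)$ iterations and satisfies $\mathbb E\|\mathcal G(x^{\rm out})\|^2\le C\varepsilon^2$.*

*Proof.* Let $(\hat x^k,\hat U^k)$ correspond to the center $c=x^k$. Define

$$a_k=E_{x^k}(x^k,U^\circ(x^k)),\qquad e_k=E_{x^k}(x^{k+1},U^{k+1}),\qquad \psi_k=(\psi(x^k)-\psi^*)/L,$$

$$r_k=\|V^k-U^\circ(x^k)\|,\qquad s_k=\|\tilde V^{k+1}-\hat U^k\| .$$

Lemma 3.1 gives

$$0\le a_k\le\psi_k,\qquad\psi_{k+1}\le\psi_k-a_k+e_k. \tag{3.1}$$

Lemmas 3.2 and 3.3 and Young's inequality give

$$s_k^2+200Be_k\le2a_k+(r_k+2\sqrt{a_k})^2\le(1+\tfrac1B)r_k^2+10Ba_k. \tag{3.2}$$

*The projection step.* The ball in step 3 contains the point $Q=U^\circ(x^{k+1})$ in version (A), and the point $Q=\Gamma(x^{k+1},U^{k+1})$ in versions (B) and (C). For (B), this holds because $L(\Gamma-U)$ is the image under $\Pi$ of a tuple of subgradients of $h$. By Lemma 3.2,

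$$\|Q-\hat U^k\|\le2\sqrt{e_k},\qquad \|Q-U^\circ(x^{k+1})\|\le4\sqrt{e_k}.$$

The projection is nonexpansive and the ball has diameter $2\varrho/L$. Hence

$$r_{k+1}\le\min\{s_k,2\varrho/L\}+6\sqrt{e_k}. \tag{3.3}$$

*A potential function.* From (3.3) we get $(1+\frac1B)^{-1}r_{k+1}^2\le s_k^2+36Be_k$. Since $1+\frac1B\le(1+\frac1B)^{-1}+\frac2B$, a second use of (3.3) gives

$$(1+\tfrac1B)r_{k+1}^2\le s_k^2+180Be_k+\tfrac4B\min\{s_k^2,4\varrho^2/L^2\}. \tag{3.4}$$

Let $\Phi_k=(1+\frac1B)r_k^2+11B\psi_k$. By (3.1) and (3.2), $s_k^2\le\Phi_k$. Combining (3.1), (3.2) and (3.4) yields

$$\Phi_{k+1}+B(a_k+e_k)\le\Phi_k+\tfrac4B\min\{\Phi_k,4\varrho^2/L^2\}. \tag{3.5}$$

By (1.2), $\Phi_0\le11B\Delta/L\le11BK\varepsilon^2/L^2$. We claim that

$$\frac1K\sum_{k<K}(a_k+e_k)\le\frac{C\varepsilon^2}{L^2},\qquad\frac1K\sum_{k<K}r_k^2\le\frac{CB^2\varepsilon^2}{L^2}. \tag{3.6}$$

**Case I: $B=K$.** By (3.5), $\Phi_k\le(1+4/K)^K\Phi_0\le55\Phi_0$ for $k\le K$. Summing (3.5) gives the first bound, and $r_k^2\le\Phi_k$ gives the second.

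**Case II: $B<K$.** Then $\varrho\le B\varepsilon$, so the last term of (3.5) is at most $16B\varepsilon^2/L^2$. Summing gives the first bound. The second follows from $r_{k+1}^2\le8\varrho^2/L^2+72e_k$ and $r_0^2\le\Delta/L$.

*The final call.* Let $e'$ be the value of $E_{x^\tau}$ at the point returned in step 4. Lemmas 3.2 and 3.3 give $e'\le(2r_\tau^2+10a_\tau)/(\kappa B^2)$. By (3.6), $\mathbb E e'\le C\varepsilon^2/(\kappa L^2)$.

Let $\mathcal G'$ be defined like $\mathcal G$, with $p+L\|\cdot-x^\tau\|^2$ in place of $p$. A proximal gradient step decreases the corresponding objective by at least $\|\mathcal G'\|^2/(2\ell)$. Hence $\|\mathcal G'(x^{\rm out})\|^2\le10\kappa L^2e'$. Nonexpansiveness of the proximal mapping and Lemma 3.2 give

$$\|\mathcal G(x^{\rm out})-\mathcal G'(x^{\rm out})\|\le2L\|x^{\rm out}-x^\tau\|\le2L\big(\sqrt{2e'}+\sqrt{2a_\tau}\big).$$

Squaring and taking expectations completes the proof. ∎

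**Remark 3.1.** If $T_\varepsilon\ge\kappa$, the term $\kappa B$ is dominated by $\sqrt{\kappa B}\,T_\varepsilon$, because $B\le K$. Running version (A) with tolerance $\varepsilon/\sqrt C$ therefore proves the upper bound in Theorem 1.1. Versions (B) and (C) give the corresponding rows of Table 1.

## 4. Lower complexity bounds

Like the constructions in [4, 8, 19], ours has a primal chain of about $T_\varepsilon$ stages. As in [3, 15], each link of a dual chain needs a different agent from the previous link. The new difficulty is that the agents have the same constraint, and the method knows it.

We take the constraint to be a set of flows on wide trees, with rewards along one hidden path in each tree. On average over the agents, only the end of the path is worth reaching. Each agent, however, sees an oscillating reward and prefers to leave the path at its next peak. The oscillation is switched on slowly by a scalar clock variable, which keeps the functions smooth and the heterogeneity bounded.

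### 4.1. The hard instance

Fix integers $T,N\ge1$ and reals $B\in[1,T]$ and $\mu_0\in(0,1]$ with

$$\mu_0N^2\le B. \tag{4.1}$$

Put $D=2NT$, $H=D+2N+1$ and $\nu=1/H$. The integer $n$ will be chosen large.

Choose numbers $\varsigma_i$ with $\sum_i\varsigma_i=0$ and $1\le|\varsigma_i|\le2$. For even $m$ use $\pm1$. For odd $m$ use one triple $(2,-1,-1)$ and pairs $\pm1$.

**The constraint.** Take $T$ complete $n$-ary trees of depth $H$. A *flow* on a tree assigns $z_v\ge0$ to each node, with $z_{\rm root}=1$, such that the values at the children of $v$ sum to at most $z_v$. Equivalently, it is a convex combination of indicators of paths that start at the root. Define weights by depth:

$$\omega_j=\tfrac1D\ \ (1\le j\le D),\qquad\omega_j=\tfrac1{2N}\ \ (D<j<H),\qquad\omega_H=1 .$$

They sum to $3$. The vector $y$ has one coordinate $y_v=\sqrt{\omega_{|v|}/\mu_0}\;z_v$ for each non-root node $v$, where $|v|$ is the depth. Let $\mathcal Y$ be the polytope of those $y$ for which $z$ is a flow on every tree. We take $g=0$, $y^0=0$, and $h$ the indicator function of $\mathcal Y$.

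**The hidden data.** For each $b\in[T]$ there is a root-to-leaf path $v_{b,1},\dots,v_{b,H}$ in tree $b$, and a *key* $\xi_b$, which is a standard basis vector of $\mathbb R^n$. Write $z_{b,j}=z_{v_{b,j}}$ and $q_{b,j}=z_{b,j}-z_{b,j+1}$, with $z_{b,H+1}=0$.

**The primal variable.** Let $x=(t,x_1,\dots,x_T)\in\mathbb R\times(\mathbb R^n)^T$ and $x^0=(-4B,0,\dots,0)$. Fix a $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<S'\le2$ on $(0,1)$. Let $\chi(s)=1-S(|s|-1)$. For $b\in[T]$ define

$$d_b=\|x_b-\xi_b\|,\qquad\theta_b=1-S(4d_b-1),\qquad\varphi_b=S(d_b/4),$$

$$G_b=\chi(t-b)\,S(4\theta_{b-1}+4\theta_{b+1}),\qquad w_b=\chi\big(\tfrac{t-b}{2B}\big).$$

Here $\theta_b\equiv1$ for $b\le0$ and $\theta_b\equiv0$ for $b>T$. Thus $\theta_b$ indicates that key $b$ has been found, $G_b$ opens tree $b$, and $w_b$ is the amplitude of the oscillation. Note that $G_b\le w_b$. The clock $t$ is driven by

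$$\mathcal C(x)=\int_0^t\sum_{b\in\mathbb Z}(1-2\theta_b)\,(1-|s-b|)_+\,ds .$$

**The functions.** The reward of agent $i$ for following path $b$ exactly to depth $j$ is

$$R^i_{b,j}(x)=-\nu j-12(1-G_b)\min\{j/D,1\}+\begin{cases}0,&0\le j\le D,\\ 3\varsigma_i(-1)^jw_b,&D<j<H,\\ G_b(2+\varphi_b),&j=H.\end{cases} \tag{4.2}$$

Finally, let

$$f_i(x,y)=200\,\mathcal C(x)+\sum_{b=1}^T\Big[\tfrac12(\|x_b\|-1)_+^2-15G_b+\sum_{j=1}^HR^i_{b,j}(x)\,q_{b,j}\Big]-\frac{\mu_0}2\|y\|^2 . \tag{4.3}$$

The primal function is explicit. The average reward in tree $b$ is nonpositive for $j<H$, and at $j=H$ it equals $\bar R_b=G_b(14+\varphi_b)-13\le2$. The quadratic term of the tree is $\frac12\sum_v\omega_{|v|}z_v^2\ge\frac32z_{b,H}^2$. So the optimal flow is $(\bar R_b)_+/3$ on the hidden path and zero elsewhere, and

$$p(x)=200\,\mathcal C(x)+\sum_{b=1}^T\Big[\tfrac12(\|x_b\|-1)_+^2-15G_b+\tfrac16(\bar R_b)_+^2\Big]. \tag{4.4}$$

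### 4.2. Preparatory results

The first lemma is a direct calculation, which we give in the appendix.

**Lemma 4.1.** *The instance satisfies Assumption 1 with $\mu=\mu_0$ and $L=L_0$, where $L_0\ge1$ is an absolute constant. Moreover, $\sigma(x^0)=0$, $\sigma(x)\le78B$ for all $x$, and $p(x^0)-\min p\le1260\,T$.*

Next we show that every near-stationary point identifies the last key.

**Lemma 4.2.** *Let $c_0=\frac1{12}\min_{[1/16,\,3/4]}S'>0$. If $\|\nabla p(x)\|<c_0$, then $\|x_T-\xi_T\|<1/2$.*

*Proof.* In (4.4), the partial derivative with respect to $G_b$ lies in $[-15,-5]$. The partial derivative with respect to $\varphi_b$ is nonnegative, and it is at least $1/3$ when $G_b=1$. For $b\in[T]$, the function $\mathcal C$ is nonincreasing in $\theta_b$, and $G_{b\pm1}$ are nondecreasing in $\theta_b$.

We first show that, at the given point,

$$G_b=1\ \Longrightarrow\ \theta_b=1\qquad(b\in[T]). \tag{4.5}$$

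Suppose that $G_b=1$ and $d_b>1/4$. Differentiate $p$ in $x_b$ along $(x_b-\xi_b)/d_b$. The contribution through $\theta_b$ is nonnegative. The contribution through $\varphi_b$ is at least $S'(d_b/4)/12$. The term $\frac12(\|x_b\|-1)_+^2$ contributes at least

$$(\|x_b\|-1)_+^2/d_b\ge(d_b-2)_+^2/d_b .$$

The total is at least $c_0$ if $d_b\le3$, and at least $1/3>c_0$ otherwise. This contradiction proves (4.5).

Now let $b=\lfloor t\rfloor$ and $\bar\theta=(b+1-t)\theta_b+(t-b)\theta_{b+1}$. At most two of the numbers $\chi'(t-b')$ are nonzero, so

$$|\partial_tp-200(1-2\bar\theta)|\le60 .$$

Hence $1/4<\bar\theta<3/4$. This excludes $b<0$ and $b>T$.

Suppose that $0\le b<T$. Then $\chi(t-b)=\chi(t-b-1)=1$, and one of $\theta_b,\theta_{b+1}$ exceeds $1/4$. By (4.5), or by $\theta_0\equiv1$, the other equals $1$. The same argument then shows that both equal $1$, which contradicts $\bar\theta<3/4$.

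Thus $b=T$ and $\theta_T>1/4$, which implies $d_T<1/2$. ∎

The next lemma explains why a response does not go past a peak. For a vector $c$ indexed by the nodes of a tree, the *$c$-score* of a node $v$ is the largest sum of $c$ along a downward path that starts at $v$ and includes $v$.

**Lemma 4.3.** *Consider one tree with hidden path $v_1,\dots,v_H$ and rewards $R_0=0,R_1,\dots,R_H$. Let $0<\alpha\le\bar\alpha$, and let $z$ maximize*

$$\sum_{l=1}^HR_lq_l+\langle c,z\rangle-\frac\alpha2\sum_v\omega_{|v|}z_v^2 \tag{4.6}$$

*over flows. Suppose that some $j<H$ satisfies:*

1. *$R_j\ge R_l+\nu$ for all $l>j$;*
2. *at least $n_0=\lfloor3\bar\alpha/\nu\rfloor+1$ siblings of $v_{j+1}$ have a $c$-score at least that of $v_{j+1}$.*

*Then $z_{v_{j+1}}=0$.*

*Proof.* The flows at siblings sum to at most $1$. So one of the siblings in condition 2, say $v'$, has $z_{v'}<\nu/(3\bar\alpha)$. Write $z$ as a convex combination of paths. If $z_{v_{j+1}}>0$, some path of positive weight follows the hidden path exactly to a depth $l>j$.

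Move weight from that path to the path through $v'$ that attains the score of $v'$. The reward changes at rate $R_j-R_l\ge\nu$. The term $\langle c,z\rangle$ does not decrease. The quadratic penalty increases at rate at most $3\alpha z_{v'}<\nu$. This contradicts optimality. ∎

**Lemma 4.4.** *Choose all paths and keys independently and uniformly. If $n$ is large enough in terms of $m,T,N,\mu_0,\bar\beta$, then the output of any response-based method after $NT$ iterations satisfies $\|x_T-\xi_T\|>1/2$ with probability at least $3/4$.*

*Proof.* Number the iterations by $s=(b-1)N+r$, with $b\in[T]$ and $0\le r<N$. Let $\mathcal F_s$ be generated by:

- the random seed of the method, and all paths and keys with index below $b$;
- the first $D+1+2r$ nodes of path $b$;
- the first $s$ nodes of every path with index above $b$.

Let $\mathcal F_s^+$ contain, in addition, the next two nodes of path $b$ and the next node of every later path. Then $\mathcal F_s^+\subseteq\mathcal F_{s+1}$ for $s<NT-1$, and $\xi_b,\dots,\xi_T$ are independent of $\mathcal F_s^+$.

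For a query to agent $i$ in iteration $s$, let $j_b$ be the element of $\{D+1+2r,\,D+2+2r\}$ with $\varsigma_i(-1)^{j_b}>0$. Let $j_{b'}=s$ for $b'>b$. All these depths are less than $H$.

*A simulated run.* Answer every query of iteration $s$ with $\theta_b,\dots,\theta_T$ replaced by zero. In each maximization and each proximal step, also impose

$$z_{b',\,j_{b'}+1}=0\qquad\text{for all }b'\ge b. \tag{4.7}$$

Then the flow vanishes on the rest of these paths, so neither their deeper nodes nor $\varphi_b,\dots,\varphi_T$ affect the response. The same holds for values and $x$-gradients at convex combinations of $y^0$ and the responses. By induction, the response queries of iteration $s$ in this run are $\mathcal F_s$-measurable. All answers and all evaluation points of that iteration are $\mathcal F_s^+$-measurable.

*Bad events.* We define two kinds of bad event for the simulated run.

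The first is that a queried point $x$ or $x'$ has $d_{b'}\le1/2$ for some $b'\ge b$. The balls of radius $1/2$ around the possible keys are disjoint. So this has probability at most $T/n$ per point.

For the second, note that (R1) and each step of (R2) split over the trees into problems of the form (4.6), with $\alpha\le\bar\alpha=1+\bar\beta/\mu_0$. Up to the positive diagonal scaling between $y$ and $z$, the vector $c$ equals $-\pi$ for (R1). It equals $-\pi+(1/\eta-\mu_0)y$ for a step of (R2) from $y$. The bad event is that condition 2 of Lemma 4.3 fails, in some tree $b'\ge b$ with $j=j_{b'}$, for the vector $-\pi$ or for the vector of the first step.

Both vectors are $\mathcal F_s$-measurable. Given $\mathcal F_s$ and the first $j$ nodes of the path, node $j+1$ is a uniformly random child. If the children are sorted by decreasing score, condition 2 can fail only for the first $n_0$. So this event has probability at most $2Tn_0/n$ per response.

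*Without bad events, the real run equals the simulated run.* At the queried points, $\theta_b,\dots,\theta_T$ vanish on a neighborhood. It remains to show that the real responses satisfy (4.7). We first check condition 1 of Lemma 4.3.

For $b'>b$ we have $G_{b'}=0$ and $j=s\le D/2$. The quantity $R_l+\nu l$ decreases in $l$ for $l\le D$. It is at least $-6$ at $l=j$, and at most $-12+6=-6$ for $l>D$.

For tree $b$, the last term of (4.2) equals $3|\varsigma_i|w_b$ at $l=j_b$. It is no larger for $j_b<l<H$. At $l=H$ it is at most $3G_b\le3w_b$.

So condition 1 holds in both cases. Lemma 4.3 gives (4.7) for (R1) and for the first step of (R2). In a later step of (R2), the vector $c$ is $-\pi$ plus a nonnegative vector that vanishes on the subtree rooted at node $j+1$. This addition leaves the score of that node unchanged and does not lower the scores of its siblings. Hence (4.7) holds at all steps, by induction.

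*Conclusion.* The simulated output is $\mathcal F^+_{NT-1}$-measurable. Its block $x_T$ is therefore within $1/2$ of $\xi_T$ with probability at most $1/n$. The total exceptional probability is at most

$$\big(1+2mNT^2(1+n_0)\big)/n,$$

which is at most $1/4$ for large $n$. ∎

### 4.3. Complexity results

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds whenever $m\ge2$ and $\min\{\kappa,T_\varepsilon,\zeta/\varepsilon\}\ge C$. Suppose a response-based method uses at most*

$$C^{-1}\sqrt\kappa\;T_\varepsilon\sqrt{\min\{\zeta/\varepsilon,T_\varepsilon\}}$$

*iterations. Then there is a problem satisfying Assumption 1 and (1.2) on which its output has $\|\nabla p\|\ge2\varepsilon$ with probability at least $3/4$. In this problem $g=0$, $\sigma(x^0)=0$, and $h$ is the indicator function of a polytope.*

*Proof.* Let $\mu_0=L_0/\kappa$ and $\lambda=2\varepsilon L_0/(c_0L)$. Replace $f_i(x,y)$ by $(L\lambda^2/L_0)f_i(x/\lambda,y/\lambda)$, and scale $\mathcal Y$ and $x^0$ by $\lambda$. The new functions are $L$-smooth and $\mu$-strongly concave, and all gradients are multiplied by $2\varepsilon/c_0$. A response-based method for the scaled problem is one for the original problem, with $\bar\beta$ multiplied by $L_0/L$.

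By Lemma 4.1, condition (1.2) holds for

$$T=\Big\lfloor\frac{c_0^2\,T_\varepsilon}{5040L_0}\Big\rfloor,\qquad B=\min\Big\{T,\frac{c_0\zeta}{156\,\varepsilon}\Big\},\qquad N=\big\lfloor\sqrt{B/\mu_0}\big\rfloor .$$

For large $C$ we have $T,B,N\ge1$ and $\mu_0\le1$, and (4.1) holds. Also, $NT$ is at least the stated number of iterations. Lemmas 4.2 and 4.4 prove the claim on average over the hidden data, and hence for one fixed choice of them. ∎

Such an output has $\mathbb E\|\nabla p\|\ge\frac32\varepsilon$. This completes the proof of Theorem 1.1.

A single tree also gives a result for convex problems.

**Corollary 4.6.** *Let $m\ge2$ and $\zeta\ge C\mu\delta$. Consider maximizing the average of $f_i(y)=\langle a_i,y\rangle-\frac\mu2\|y\|^2$ over a shared polytope, where each $a_i$ is within $\zeta$ of the mean of the $a_i$. In the worst case, a response-based method needs $\Omega(\zeta/(\mu\delta))$ iterations to come within distance $\delta$ of the solution with probability $1/2$.*

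*Proof.* Take $T=1$, $\mu_0=1$ and any $N$. Freeze $G_1=w_1=1$ and $\varphi_1=0$ in (4.2). By (A.1), each $a_i$ is within $26N$ of the mean.

By the proof of Lemma 4.4, with probability at least $3/4$ the first $N-1$ iterations agree with a simulated run that depends only on the first $H-2$ nodes of the path. The solution has coordinate $1/3$ at the hidden leaf and $0$ at the other leaves. So solutions for different leaves are more than $2/5$ apart, and the simulated output is within $1/5$ of the solution with probability at most $1/n$. Now replace $f_i(y)$ by $25\mu\delta^2f_i(y/(5\delta))$, scale the polytope by $5\delta$, and take $N=\lfloor\zeta/(130\mu\delta)\rfloor$. ∎

One projected step along the averaged gradient solves these problems exactly. In contrast, PG-EXTRA, decentralized ADMM and dual ascent have no dimension-free linear rate on them. The corresponding conclusion in [1] requires agent-specific nonsmooth terms.

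### 4.4. The analysis of D-GDMax is tight

Take $m=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $g=0$ and exact maximization. The stepsizes of [17] are

$$\eta_x=\frac1{5L\sqrt{1+6\kappa^2}},\qquad\eta_\lambda=\frac1{L(9\kappa+2)} .$$

As long as the two local $x$-gradients agree, the two copies of $x$ agree. D-GDMax then reads, with $\pi_i^0=0$,

$$y_i^k=\arg\max_y\{f_i(x^k,y)-h(y)-\langle\pi_i^k,y\rangle\},$$

$$x^{k+1}=x^k-\eta_x\nabla_xf_i(x^k,y_i^k),\qquad\pi_i^{k+1}=\pi_i^k+\tfrac{L^2\eta_\lambda}4\Big(y_i^k-\tfrac{y_1^k+y_2^k}2\Big).$$

**Theorem 4.7.** *Let $\kappa\ge2$, $\varepsilon\le\kappa M/32$ and $L\Delta\ge1000\varepsilon^2$. There is a problem satisfying Assumption 1 with $m=n_1=n_2=2$, $g=0$, an $M$-Lipschitz $h$, $P(x^0,0)-\psi^*\le\Delta$ and $\sigma(x^0)\le M$, on which D-GDMax has*

$$\|\nabla p(x^k)\|\ge2\varepsilon\qquad\text{for all }k\le\frac{\kappa^3M^2L\Delta}{30000\,\varepsilon^4}.$$

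*Proof.* Write $x=(u,v)$ and $y=(s,w)$. Put

$$\vartheta=\frac{32\varepsilon}{\kappa M}\le1,\qquad\bar s=\frac{8\varepsilon}L,\qquad\bar w=\vartheta\bar s,\qquad\gamma=L\bar w\Big(\frac14+\frac{\eta_\lambda}{\eta_x}\Big).$$

Since $\eta_\lambda/\eta_x\le3/2$, we have $\gamma\le14\varepsilon\vartheta$. Let $u^0=(M+4\mu\bar w)/L$, $x^0=(u^0,0)$ and $\bar u=u^0+\Delta/(2\gamma)$. Define

$$F(u,v)=-\gamma u+\tfrac L8(u-\bar u)_+^2-2\varepsilon v+\tfrac L8v^2,$$

$$f_{1,2}(x,y)=F(u,v)+\tfrac L4(vs\pm uw)-\tfrac\mu2\|y\|^2,\qquad h(y)=\tfrac M2(|w|-\vartheta s)_+ .$$

The $f_i$ are $L$-smooth, $h$ is $M$-Lipschitz, and $\sigma(x^0)=Lu^0/4\le M$. Also $p\ge F$, and $F$ is coercive.

We claim that, as long as $u^k\le\bar u$,

$$x^k=(u^0+kL\eta_\lambda\bar w,\,0),\qquad\pi^k_{1,2}=\big(0,\,\pm\tfrac k4L^2\eta_\lambda\bar w\big),\qquad y^k_{1,2}=(\bar s,\pm\bar w).$$

Given the first two identities at step $k$, we have

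$$\nabla_yf_{1,2}\big(x^k,(\bar s,\pm\bar w)\big)-\pi_{1,2}^k=\tfrac M4(-\vartheta,\pm1)\in\partial h(\bar s,\pm\bar w).$$

This proves the third identity. Both $x$-gradients then equal $(-L\bar w\eta_\lambda/\eta_x,\,0)$, which gives the first two identities at step $k+1$.

At $v=0$ the true maximizer is $y^*=0$. Hence $\nabla p(x^k)=(-\gamma,-2\varepsilon)$, which has norm at least $2\varepsilon$. Moreover,

$$\gamma L\eta_\lambda\bar w\le\frac{13\varepsilon^2\vartheta^2}{L\kappa}=\frac{13312\,\varepsilon^4}{L\kappa^3M^2},$$

so $u^k\le\bar u$ throughout the stated range of $k$.

Finally, $P(x^0,0)=F(x^0)+\frac\mu2(\bar s^2+\bar w^2)$ and $\min F=-\gamma\bar u-(2\gamma^2+8\varepsilon^2)/L$. Therefore $P(x^0,0)-\psi^*\le\Delta/2+432\varepsilon^2/L\le\Delta$. ∎

**Remark 4.1.** The quantity $P(x^0,0)-\psi^*$ is the initial gap used in [17]. So the bound $O(\kappa^3\varepsilon^{-4})$ obtained there is sharp in both $\kappa$ and $\varepsilon$. In the example, the agents agree with each other to order $\varepsilon^2$, while both miss the true maximizer by order $\varepsilon$.

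## 5. Conclusions

We have determined the complexity of solving decentralized composite NCSC problems from local responses. The optimal exponent of $1/\varepsilon$ is $5/2$ under bounded heterogeneity and $3$ without it. D-GDMax has exponent $4$ for Lipschitz $h$, and exchanging dual gradients restores the exponent $2$.

The results have three limits. Theorem 1.1 concerns dimension-free guarantees, and its hard instances have exponentially large dual dimension. We count iterations and have not optimized gossip-based implementations. For Lipschitz $h$, we do not know whether the exponent $5/2$ of version (B) can be lowered.

## Appendix A. Proof of Lemma 4.1

Each $f_i$ is a function of $x$ plus $\langle a_i(x),y\rangle-\frac{\mu_0}2\|y\|^2$. Summation by parts shows that $a_i(x)$ has the entry $\sqrt{\mu_0/\omega_j}\,(R^i_{b,j}-R^i_{b,j-1})$ at $v_{b,j}$, and zero off the hidden paths. By (4.2),

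$$a_i(x)=a+\sqrt{\mu_0}\sum_{b=1}^T\big[G_b\,k_b+G_b(2+\varphi_b)\,k_b'+\varsigma_iw_b\,k_b''\big]. \tag{A.1}$$

Here $a,k_b,k_b',k_b''$ do not depend on $i$ or $x$, and the last three are supported on tree $b$. Their norms satisfy $\|k_b\|=12$, $\|k_b'\|=1$ and $\|k_b''\|^2\le144N^2+9\le(13N)^2$.

*Heterogeneity.* Near any point, at most five of the $G_b$ and at most $9B$ of the $w_b$ are not identically zero. By (4.1),

$$\sigma(x)\le2\sqrt{\mu_0}\cdot13N\cdot3\sqrt B\le78B .$$

All $w_b$ vanish at $x^0$, so $\sigma(x^0)=0$.

*Mixed derivatives.* The functions $\theta_b,\varphi_b,G_b$ have first and second derivatives bounded by absolute constants. Also $|w_b'|\le1/B$ and $|w_b''|\le C/B^2$. So the Jacobian of $a_i$ has norm at most $C\sqrt{\mu_0}\,(1+N/\sqrt B)\le2C$.

*Smoothness in $x$.* The open convex set $\mathcal O=\{y:\sum_j|q_{b,j}|<2\text{ for all }b\}$ contains $\mathcal Y$. For $y\in\mathcal O$, up to a term independent of $x$,

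$$f_i(x,y)=200\,\mathcal C(x)+\sum_b\Big[\tfrac12(\|x_b\|-1)_+^2+A_bG_b+A_b'G_b\varphi_b+A_b''w_b\Big],$$

where the coefficients do not depend on $x$ and satisfy $|A_b|\le43$, $|A_b'|\le2$ and $|A_b''|\le12$.

The terms $\frac12(\|x_b\|-1)_+^2$ are $1$-smooth and act on separate blocks. By the counts above, the remaining terms of the sum have a total Hessian bounded by an absolute constant.

For the clock, $\partial_t\mathcal C=1-2\sum_b\theta_b(1-|t-b|)_+$ is $C$-Lipschitz. Also $\nabla_{x_b}\mathcal C=-2I_b(t)\nabla\theta_b$, where $I_b(t)=\int_0^t(1-|s-b|)_+\,ds\in[0,1]$. The map $t\mapsto(I_b(t))_b$ is $1$-Lipschitz, so $\nabla\mathcal C$ is $C$-Lipschitz.

Together with the bound on mixed derivatives, this shows that $f_i$ is $L_0$-smooth on $\mathbb R^{n_1}\times\mathcal O$.

*The initial gap.* We have $\mathcal C=-t$ for $t\le0$, $\partial_t\mathcal C\ge-1$ everywhere, and $\partial_t\mathcal C=1$ for $t\ge T+1$. At most four of the $G_b$ are nonzero at any point. By (4.4), $p$ is coercive, $p\ge-200(T+1)-60$, and $p(x^0)=800B\le800T$. The gap is therefore at most $1260\,T$. ∎

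## References

[1] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479.

[2] S. A. Alghunaim, K. Yuan, and A. H. Sayed. A linearly convergent proximal gradient algorithm for decentralized optimization. arXiv:1905.07996.

[3] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] L. Chen, H. Ye, and L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. arXiv:2212.02387.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[7] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

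[8] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[9] T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[10] G. Mancino-Ball, M. Khan, and Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[13] W. Shi, Q. Ling, G. Wu, and W. Yin. A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.*, 2015.

[14] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

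[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[16] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[17] Y. Xu. Decentralized gradient descent maximization method for composite nonconvex strongly-concave minimax problems. arXiv:2304.02441.

[18] H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021.

[19] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

[20] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
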